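\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{Thm}
\declaretheorem[within=section,name=Lemma]{Lem}
\declaretheorem[sibling=Lem,name=Proposition]{Prop}
\declaretheorem[style=definition,sibling=Lem,name=Definition]{Def}
\declaretheorem[style=remark,sibling=Lem,name=Remark]{Rem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\coh}{\operatorname{coh}}

\begin{document}
\title{Coherence and Reconstruction by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Király and Theran: a generic point of an irreducible real or complex variety is determined, up to finitely many choices, by a random sample of its coordinates whose rate is linear in the coherence and logarithmic in the ambient dimension. The proof takes one trace, one derivative, and one polynomial equation for each missing coordinate. It uses no concentration inequality, and it yields the best possible constant.
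\end{abstract}

\section{Introduction}

\subsection{Compressed Sensing, Concentration, and Rank}\label{sec:background}
In compressed sensing, a signal with known structure is to be recovered from a few random measurements. Király and Theran \cite{KT} model the structure by a variety $\X$ in $n$-space, and the measurements by randomly chosen coordinates. Their main result \cite[Theorem~1]{KT} is that a sampling rate of order $\coh(\X)\log n$ suffices, where $\coh(\X)$ is the \emph{coherence} of $\X$.

Their proof has two steps. First, following \cite[Theorem~4.2]{CR}, they use Rudelson's lemma and Talagrand's inequality to show that the rescaled sampling operator on a tangent space is close to the identity. Second, they pass from the tangent space to the variety by the constant rank theorem and the semicontinuity of fiber dimension. Today the first step is usually done with the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}, as in \cite[Theorem~4.1]{IW}. This is quick to cite, but it rests on Lieb's concavity theorem or on the Golden--Thompson inequality.

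These tools control singular values, while the theorem needs only a rank, and ranks of random samples have a theory of their own. Karger \cite{Karger} showed that a random sample of a matroid with many disjoint bases is likely to span. Călinescu, Chekuri and Vondrák \cite{CCV} treated polymatroids, under a hypothesis of the same form as our inequality \eqref{eq:trace}; see also \cite[Lemma~2]{CCZ}. In matrix completion, Hariri \cite[Sections~3 and~18.2]{Hariri} shows that randomly drawn rows of an orthonormal basis span, by a direct argument and by a coupling with the coupon collector. Yan et al.\ \cite[Remark~B.6]{Yan} use a trace bound to pass from coherence to an algebraic parameter. These works are the closest to our first step.

A proof along the lines of the coupon collector follows a sequence of draws, and then has to convert it to independently sampled coordinates. We work with independent sampling throughout, and differentiate in the sampling rate. The tools of the two existing proofs are replaced as follows:

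\begin{center}
\begin{tabular}{|l|l|}\hline
\textbf{Proofs by concentration} & \textbf{This proof}\\ \hline
Spectrum of a random operator & Dimension of its kernel\\ \hline
Rudelson and Talagrand, or matrix Chernoff & A trace and a derivative\\ \hline
Semicontinuity of fiber dimension & A polynomial has finitely many roots\\ \hline
\end{tabular}
\end{center}

The individual devices are known. The derivative formula \eqref{eq:russo} is that of Margulis and Russo \cite{Russo}; for dimensions of kernels, it underlies the area theorem for erasure codes \cite{AKB}. A differential inequality of our type was derived with Poisson clocks, for submodular functions, in \cite{CCPV}. Lemma~\ref{lem:finite} is a form of the classical Jacobian criterion for algebraic independence, which is applied to completion problems in \cite{KTT}. What we add is their combination into a short proof of the whole theorem. Each of them is proved below in the form we need.

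\subsection{The Sampling Model}
Let $\KK$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\X\subseteq\KK^n$ be an irreducible algebraic variety of dimension $d$. From algebraic geometry we take only the meaning of dimension and of smoothness (see \cite[Sections~2.8 and~3.3]{BCR} for $\mathbb{R}$, and \cite[Chapter~1]{Mumford} for $\mathbb{C}$):
\begin{itemize}
\item[(D)] The function field of $\X$ has transcendence degree $d$ over $\KK$. So any $d+1$ coordinates satisfy a nonzero polynomial relation on $\X$.
\item[(S)] Smooth points exist, and near each smooth point $p$, the set $\X$ is a $\KK$-analytic submanifold of dimension $d$. We write $T_p$ for its tangent space, translated to the origin.
\end{itemize}
A statement holds for \emph{generic} $x\in\X$ if it holds outside a proper subvariety. Such a subvariety has smaller dimension, so the statement holds almost surely when $x$ has a density with respect to Hausdorff measure on $\X$, as required in \cite{KT}.

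A \emph{sample of rate} $\rho\in[0,1]$ is a random set $S\subseteq\{1,\dots,n\}$ that contains each index independently with probability $\rho$. We write $x_S=(x_i)_{i\in S}$, and $\Omega:\X\to\KK^S$ for the projection $x\mapsto x_S$. As in \cite{KT}, a signal $x$ is \emph{reconstructible} from $S$ if the fiber
\[
\Omega^{-1}(\Omega(x))=\{y\in\X : y_S=x_S\}
\]
is finite. Logarithms are natural.

\subsection{Contributions}
This paper contains:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{KT}, which treats $\mathbb{R}$ and $\mathbb{C}$ at once. All of it is in Section~\ref{sec:proof}.
\item The optimal value of the absolute constant in that theorem.
\item As a by-product, a bound on the probability of reconstruction that is attained at every sampling rate.
\end{itemize}

\subsection{Main theorem: a sufficient sampling rate}
Coherence is recalled in Definition~\ref{def:coh}. We prove:

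\begin{restatable}{Thm}{mainthm}\label{thm:main}
Let $\X\subseteq\KK^n$ be an irreducible algebraic variety, let $x\in\X$ be generic, and let $S$ be a sample of rate
\[
\rho\ge 2\lambda\cdot\coh(\X)\cdot\log n,\qquad\text{where }\lambda\ge1.
\]
Then $x$ is reconstructible from $S$ with probability at least $1-n^{-\lambda}$.
\end{restatable}

The statement in \cite{KT} has an unspecified constant $C$ in place of $2$, and probability $1-3n^{-\lambda}$. The matrix Chernoff bound also leads to the constants above, so the elementary proof loses nothing against it.

\subsection{Blocks of coordinates and the best constant}\label{sec:blocks}
The following example is taken from \cite[Section~1.6]{KT}. Divide $n=bd$ coordinates into $d$ blocks of size $b$, and let $\X$ be the space of vectors that are constant on each block. Then $\coh(\X)=1/b$. A signal is reconstructible exactly when $S$ meets every block, which has probability $(1-(1-\rho)^b)^d$.

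This shows that no $C<2$ works, even for the probability $1-3n^{-\lambda}$. It is enough to consider $1<C<2$. Take $\lambda=1$, $b=\lceil\log^3d\rceil$ and $\rho=Cb^{-1}\log n$, and let $d\to\infty$. Since $b\rho^2\to0$, we have $(1-\rho)^b=(1+o(1))n^{-C}$. The failure probability is thus $(1+o(1))dn^{-C}=n^{1-C-o(1)}$, which eventually exceeds $3/n$.

In fact, no variety of the same dimension and coherence does worse than the blocks. The following refinement, which is not needed for Theorem~\ref{thm:main}, is proved in the Appendix.

\begin{Thm}\label{thm:sharp}
Let $\X\subseteq\KK^n$ be an irreducible algebraic variety of dimension $d\ge1$, let $x\in\X$ be generic, and let $S$ be a sample of any rate $\rho$. Then $x$ is reconstructible from $S$ with probability at least
\[
\bigl(1-(1-\rho)^{1/\coh(\X)}\bigr)^d .
\]
\end{Thm}

\section{Coherence, Dimension, and Reconstruction}\label{sec:proof}

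\subsection{Coherence and Sampling of Linear Spaces}

\begin{Def}[\cite{KT}]\label{def:coh}
Let $H\subseteq\KK^n$ be a linear subspace, let $P$ be the orthogonal projection onto $H$, and let $e_1,\dots,e_n$ be the standard basis. The \emph{coherence} of $H$, and that of an irreducible variety $\X$, are
\[
\coh(H)=\max_{1\le i\le n}\|Pe_i\|^2,\qquad
\coh(\X)=\inf_{p\text{ smooth}}\coh(T_p).
\]
\end{Def}

Since $\sum_i\|Pe_i\|^2=\operatorname{tr}P=\dim H$, we have $\coh(\X)\ge d/n$. The part of $H$ that a set $S$ does not observe is
\[
H_S=\{v\in H: v_S=0\}.
\]

\begin{Prop}\label{prop:linear}
Let $H\subseteq\KK^n$ be a linear subspace of dimension $d\ge1$ and coherence $\mu$, and let $S$ be a sample of rate $\rho$. Then
\[
\PP(H_S\ne0)\le\EE\dim H_S\le d\,e^{-\rho/\mu}.
\]
\end{Prop}

\begin{proof}
Call an index $i$ \emph{free} if $v_i\neq0$ for some $v\in H_S$, and let $u(S)$ be the number of free indices. Adding $i$ to $S$ lowers $\dim H_S$ by one if $i$ is free, and leaves it unchanged otherwise.

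Let $Q$ be the orthogonal projection onto $H_S$. Then $Qe_i=0$ unless $i$ is free, and $\|Qe_i\|^2\le\|Pe_i\|^2\le\mu$ because $H_S\subseteq H$. Hence
\begin{equation}\label{eq:trace}
\dim H_S=\sum_{i=1}^n\|Qe_i\|^2\le\mu\,u(S).
\end{equation}

Next, every real function $\varphi$ of the sample satisfies
\begin{equation}\label{eq:russo}
(1-\rho)\,\frac{\mathrm d}{\mathrm d\rho}\,\EE\,\varphi(S)=\sum_{i=1}^n\EE\bigl[\varphi(S\cup\{i\})-\varphi(S)\bigr].
\end{equation}
Indeed, give each index its own rate $\rho_i$. The expectation is affine in $\rho_i$, and raising $\rho_i$ from $\rho$ to $1$ replaces $S$ by $S\cup\{i\}$. So the $i$-th summand is $1-\rho$ times the $i$-th partial derivative, and \eqref{eq:russo} is the chain rule.

For the polynomial $f(\rho)=\EE\dim H_S$ and $0\le\rho<1$, equations \eqref{eq:russo} and \eqref{eq:trace} give
\[
f'(\rho)=-\frac{\EE\,u(S)}{1-\rho}\le-\frac{f(\rho)}{\mu}.
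\]
Thus $e^{\rho/\mu}f(\rho)$ is nonincreasing on $[0,1]$, and it starts at $f(0)=d$. Finally, $\PP(H_S\ne0)\le f(\rho)$, since a nonzero space has dimension at least one.
\end{proof}

\subsection{Tangent Spaces and Finite Fibers}
Call a set $S$ \emph{good} if generic $x\in\X$ are reconstructible from $S$. A single tangent space can certify this.

\begin{Lem}\label{lem:finite}
If $(T_p)_S=0$ for some smooth point $p\in\X$, then $S$ is good.
\end{Lem}

\begin{proof}
The coordinates in $S$ span the dual space of $T_p$. Choose $B\subseteq S$, with $|B|=d$, indexing a basis. By (S) and the inverse function theorem, $\{y_B:y\in\X\}$ contains a nonempty open subset of $\KK^B$. So no nonzero polynomial in $y_B$ vanishes on all of $\X$.

By (D), for each $j\notin B$ there is a nonzero polynomial $F_j$ with
\[
F_j(y_B,y_j)=0\qquad\text{for all }y\in\X.
\]
Let $a_j(y_B)$ be its leading coefficient with respect to $y_j$, and let $g=\prod_{j\notin B}a_j$. This is a nonzero polynomial in $y_B$, so $g(x_B)\ne0$ for generic $x\in\X$. Fix such an $x$, and let $y\in\X$ satisfy $y_S=x_S$. Then $y_B=x_B$, and each remaining coordinate $y_j$ is a root of the nonzero univariate polynomial $F_j(x_B,\cdot\,)$. This leaves finitely many $y$.
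\end{proof}

\subsection{The Main Theorem}
We restate the theorem and put the two steps together.

\mainthm*

\begin{proof}
If $d=0$, then $\X$ is a point and there is nothing to prove. Let $d\ge1$, so that $\coh(\X)>0$. By irreducibility, a finite union of proper subvarieties of $\X$ is proper. So a generic $x$ is reconstructible from all good sets simultaneously. By Lemma~\ref{lem:finite} and Proposition~\ref{prop:linear}, for every smooth point $p$,
\[
\PP(S\text{ is not good})\le\PP\bigl((T_p)_S\neq0\bigr)\le d\,e^{-\rho/\coh(T_p)}.
\]
The left side does not depend on $p$. Taking the infimum over $p$ gives
\[
\PP(S\text{ is not good})\le d\,e^{-\rho/\coh(\X)}\le n^{1-2\lambda}\le n^{-\lambda}.\qedhere
\]
\end{proof}

\begin{Rem}
The point $p$ is chosen before the sample and is unrelated to the signal $x$. The infimum defining $\coh(\X)$ need not be attained, and the set of exceptional signals depends only on $\X$.
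\end{Rem}

\section{Conclusion}
Coherence enters the proof only through \eqref{eq:trace}: while $k$ degrees of freedom remain, at least $k/\mu$ coordinates would each remove one. The expected number of degrees of freedom therefore decays exponentially in the sampling rate, and the logarithm is the cost of bringing it from $d$ to below $n^{-\lambda}$.

The argument gives no lower bound on the smallest singular value of the sampling operator. Theorem~\ref{thm:main} does not ask for one, but reconstruction from noisy samples does, and there the concentration inequalities retain their use.

\appendix

\section{The Sharp Probability of Reconstruction}
Theorem~\ref{thm:sharp} is a counterpart, for varieties and independent sampling, of the coupon collector comparison in \cite[Section~18.2]{Hariri}. It follows by applying \eqref{eq:trace} and \eqref{eq:russo} to the generating function of $\dim H_S$ in place of its mean.

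\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The cases $\rho=0$ and $\rho=1$ are trivial, so fix $0<\rho<1$. Let $p$ be a smooth point. Put $H=T_p$, $\mu=\coh(H)$ and $k(S)=\dim H_S$, and let $u(S)$ count the free indices as before. Write $\EE_t$ for expectation at rate $t$. For $0\le t\le\rho$, define
\[
z(t)=1-\Bigl(\frac{1-\rho}{1-t}\Bigr)^{1/\mu},\qquad G(t)=\EE_t\bigl[z(t)^{k(S)}\bigr],
\]
with $0^0=1$, so that $G$ is continuous. For $t<\rho$ we have $0<z<1$ and $(1-t)z'=-(1-z)/\mu$. By \eqref{eq:russo} and the chain rule, and then by \eqref{eq:trace},
\begin{align*}
(1-t)\,G'(t)&=\EE_t\bigl[u\,(z^{k-1}-z^k)\bigr]-\frac{1-z}{\mu}\,\EE_t\bigl[k\,z^{k-1}\bigr]\\
&=(1-z)\,\EE_t\bigl[z^{k-1}(u-k/\mu)\bigr]\ \ge\ 0.
\end{align*}
Since $z(\rho)=0$, Lemma~\ref{lem:finite} shows that a sample of rate $\rho$ satisfies
\[
\PP(S\text{ is good})\ge\PP(H_S=0)=G(\rho)\ge G(0)=\bigl(1-(1-\rho)^{1/\mu}\bigr)^d.
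\]
Take the supremum over $p$, and recall that a generic $x$ is reconstructible from every good set.
\end{proof}

\end{document}
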